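# Optimal regret for bandits with symmetric rewards

Claude

*Autonomous unpublished manuscript*

## Abstract

Asymptotically optimal bandit policies usually require a parametric model or a known bound on the range or a moment of the rewards. Symmetry of each reward distribution is an alternative assumption which involves no numerical constant. It is known to permit scale-free and heavy-tailed algorithms, but the optimal regret under symmetry has, to our knowledge, not been determined.

We give one anytime policy, with no input other than the number of arms \(K\), for arbitrary symmetric rewards. No moments are assumed. A suboptimal arm is pulled \((1+o(1))\log T/J\) times in expectation, where \(J\) is the infimum of the Jensen–Shannon divergence between its law and its reflections about points above the best center. This matches the Burnetas–Katehakis lower bound. It holds at every gap if the law has no singular continuous component, and at all but countably many gaps otherwise. We prove that no policy can remove the exception altogether. The same policy has regret \(O(\sigma\sqrt{KT}+K\Delta_{\max}\log(eT/K))\), where \(\sigma\) is the largest median absolute deviation and \(\Delta_{\max}\) is the largest gap, and both terms are necessary. For vanishing gaps and regular noise, it matches the leading constant of a player who knows the noise laws.

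The policy inverts a signed-rank test which competes with all odd score functions of bounded variation, at a cost with no logarithm of the sample size.

## 1 Introduction

The exploration in a bandit algorithm is calibrated by what is assumed about the rewards. If a bound on their range or on a moment is available, policies with the exact optimal regret constant are known [1, 7, 19]. Such a bound cannot simply be learned from the data. A policy that performs well on all sub-Gaussian instances, with no bound on the scale, has superlogarithmic regret [2]. The reason is that a rare and very large reward can change a mean while remaining unobserved.

Symmetry removes this obstruction, because rare events cannot move a center of symmetry. The class of symmetric laws is invariant under affine maps and contains Gaussian, Cauchy, uniform and lattice distributions. It is also the classical setting for adaptive estimation [29]. We ask how small the regret can be when symmetry is the only assumption, both on each instance and in the worst case.

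### 1.1 Background on stochastic bandits

There are \(K\ge2\) arms. The \(n\)th pull of arm \(a\) reveals \(X_{a,n}\), where all rewards are independent and \(X_{a,n}\sim P_a\). Each \(P_a\) is a law on \(\mathbb R\) which is symmetric about its center \(\theta_a\). The shapes of different arms are unrelated. Write \(\theta_*=\max_a\theta_a\) and \(\Delta_a=\theta_*-\theta_a\). Let \(A_t\) be the arm pulled in round \(t\), and let \(N_a(T)\) count the pulls of \(a\) up to round \(T\). The regret is
\[
R_T=\sum_a\Delta_a\,\mathbb E N_a(T),
\]
which is the usual expected regret when the means exist.

A policy is *uniformly efficient* if \(\mathbb EN_a(T)=o(T^\alpha)\) for every \(\alpha>0\) and every suboptimal arm of every symmetric instance. The argument of Lai and Robbins [22] and Burnetas and Katehakis [6] shows that such a policy satisfies
\[
\liminf_{T\to\infty}\frac{\mathbb EN_a(T)}{\log T}\ge\frac1{J_a},\qquad J_a=\inf\{\mathrm{KL}(P_a\|Q): Q\text{ symmetric with center}>\theta_*\}.\tag{1}
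\]

This constant has a simple form. For \(X\sim P\), let \(P^u\) be the equal mixture of the laws of \(X\) and \(2u-X\), and put
\[
S(P,u)=\mathrm{KL}(P\|P^u)\in[0,\log2].
\]
This is the Jensen–Shannon divergence between \(P\) and its reflection about \(u\). Every \(Q\) symmetric about \(u\) satisfies \(\mathrm{KL}(P\|Q)=S(P,u)+\mathrm{KL}(P^u\|Q)\), so
\[
J_a=\inf_{u>\theta_*}S(P_a,u).
\]
We also need \(J_a^-=\inf_{u\ge\theta_*}S(P_a,u)\). For fixed \(P_a\), this is a nondecreasing function of \(\theta_*\) whose right limit is \(J_a\). The two constants therefore agree at all but countably many gaps.

### 1.2 Related work

The analogue of (1) is attained for bounded rewards by Honda and Takemura [19], and under a known moment bound by Agrawal, Juneja and Koolen [1]. Garivier et al. [14] combine it with the minimax rate for rewards in \([0,1]\). Lattimore [23] gives a scale-free policy under a known kurtosis bound, which is optimal up to a constant factor. Genalti et al. [16] show that unknown moment parameters carry a cost in the worst case. A recent preprint [32] approaches asymptotic optimality through log-optimal e-values. We have not determined whether its hypotheses cover the symmetric class, and we use nothing from it.

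The closest works assume symmetry. Khorasani and Weyer [20] obtain a scale-free policy for light-tailed symmetric rewards. Tamás, Szentpéteri and Csáji [30] obtain a parameter-free policy which nearly matches the moment-based regret bounds for heavy tails. Dorn et al. [12] allow noise without a mean and prove a bound of order \(\log T\sqrt{KT\log T}\). To our knowledge, none of these policies has been shown to attain (1) or the rate \(\sqrt{KT}\) without logarithmic factors.

Several of our ingredients are classical.

- The quantity \(S(P,u)\) governs the Bahadur efficiency of tests of symmetry [27]. Likelihood ratio tests on slowly refined partitions go back at least to Tusnády [31].
- Exponential tests of symmetry built from odd functions appear in [9, 28].
- Our main confidence level is of the type used by Lai [21] and by MOSS [3, 8].
- Stone [29] showed that a center of symmetry can be estimated efficiently without knowing the density. Gupta, Lee and Price [17] gave a finite-sample version.

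### 1.3 Main contributions

Let \(\sigma\) be the smallest number such that \(P_a(|X-\theta_a|\le\sigma)\ge1/2\) for all \(a\). It is finite on every instance. We construct a single policy which satisfies
\[
\lim_{T\to\infty}\frac{R_T}{\log T}=\sum_{a:\Delta_a>0}\frac{\Delta_a}{J_a}\tag{2}
\]
whenever each suboptimal arm either has no singular continuous component or has \(J_a=J_a^-\). On every instance and for all \(T\ge K\), it also satisfies
\[
R_T\lesssim\sigma\sqrt{KT}+K\Delta_{\max}\log(eT/K).\tag{3}
\]
Throughout, \(C\) and \(\lesssim\) refer to universal constants.

**Remark 1.** For a Gaussian arm with standard deviation \(s\), put \(\delta=\Delta_a/s\). Then \(J_a=\log2-\mathbb E\log(1+e^{-2\delta(\delta+Z)})\) with \(Z\sim N(0,1)\), which is the capacity of the binary-input Gaussian channel. For a uniform arm of half-width \(s\), we have \(J_a=\min(\Delta_a/s,1)\log2\). Such an arm contributes \((s+o(1))\log_2T\) to the regret for every gap in \((0,s]\), whereas variance-based bounds are of order \(s^2\log T/\Delta_a\).

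**Remark 2.** The distinction between \(J_a\) and \(J_a^-\) matters for ordinary discrete rewards. Suppose arm \(a\) is a fair die and the best arm is a fair die plus one. Then \(J_a^-=\frac13\log2\) and \(J_a=\frac12\log2\), and our policy pulls \(a\) about \(2\log_2T\) times. For singular continuous laws, Theorem 5 shows that the lower bound (1) cannot always be attained.

**Remark 3.** Without symmetry, a moment of order \(p\in(1,2)\) only permits worst-case regret growing as \(T^{1/p}\) [5]. The bound (3) needs no moment. Its logarithmic term is an unavoidable cost of not knowing \(\sigma\), by Theorem 6.

**Remark 4.** If \(P_a\) has finite Fisher information \(I_a\), and \(\Delta_a\to0\) with \(T\Delta_a^2\to\infty\), then the policy pulls \(a\) at most \((2+o(1))\log(T\Delta_a^2)/(I_a\Delta_a^2)\) times in expectation. For regular noise, knowledge of the noise laws does not improve this constant. This is a bandit counterpart of Stone's theorem.

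## 2 Methodology

Section 2.1 defines a test of a candidate center. Section 2.2 turns it into an upper confidence bound, and Section 2.3 gives the policy.

### 2.1 Testing a candidate center

The inputs are a sample \(X_1,\dots,X_m\), a candidate \(u\), and an integer level \(\ell\ge1\). Sort the sample by increasing \(|X_i-u|\), breaking ties by index. Record the signs of \(X_i-u\) in this order, which gives a string in \(\{-1,0,1\}^m\).

Put \(k=\lfloor\sqrt\ell\rfloor\) and cut the string into consecutive blocks of length \(w=\lceil m/k\rceil\). The last block may be shorter, and there are at most \(k\) blocks. If block \(j\) contains \(n_j^+\) positive and \(n_j^-\) negative signs, define
\[
G=\sum_j\left(n_j^+\log\frac{2n_j^+}{n_j^++n_j^-}+n_j^-\log\frac{2n_j^-}{n_j^++n_j^-}\right),
\]
where terms with a zero count vanish. Let \(B\) be the largest absolute sum of consecutive signs lying within one block. The candidate \(u\) is *accepted* if
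\[
G\le L:=\ell+7\ell^{3/4}\qquad\text{and}\qquad B\le\lambda:=12\sqrt m\,\ell^{1/4}.\tag{4}
\]
The likelihood ratio \(G\) supplies the sharp constant. The statistic \(B\) detects imbalances which the blocks are too coarse to reveal.

### 2.2 Upper confidence bounds

Given \(n\) rewards of arm \(a\) and a level \(\ell\), we use the first
\[
m=m(n,\ell)=\left\lceil\exp\bigl(\lfloor\ell\log n\rfloor/\ell\bigr)\right\rceil
\]
of them. Thus \(ne^{-1/\ell}\le m\le n\). The rounding limits the number of tests in later union bounds.

Let \(\hat\theta_m\) be the lower median of the \(m^2\) averages \((X_{a,i}+X_{a,j})/2\), a version of the Hodges–Lehmann estimator [18]. Define
\[
U_a(n,\ell)=\max\Bigl\{\hat\theta_m,\ \sup\{u: u\text{ is accepted at level }\ell\}\Bigr\}\in(-\infty,\infty].
\]
The sign string changes only at the pairwise averages. Hence \(U_a(n,\ell)\) can be computed exactly by running \(O(m^2)\) tests.

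### 2.3 The policy

**Algorithm 1.** Pull each arm once. In each round \(t>K\), do the following.

1. Put \(h_t=\lceil\log t\rceil\) and \(q_t=\lceil\sqrt{\log t}\rceil\). For each arm, put \(n_a=N_a(t-1)\) and \(\ell_a=\max\{1,\lceil\log(t/(Kn_a))\rceil\}\).
2. Compute
\[
U_a=U_a(n_a,\ell_a),\qquad U_a^{\rm cap}=U_a(n_a,\min\{\ell_a,q_t\}),\qquad U_a^{\rm safe}=U_a(n_a,h_t).
\]
3. Let \(b\) maximize \(U_a^{\rm cap}\). If \(U_b^{\rm safe}\ge\max_aU_a\), pull \(b\). Otherwise pull an arm maximizing \(U_a\).

Ties are broken by arm number. The policy is unchanged by a common increasing affine transformation of the rewards.

The capped and safe indices serve to obtain \(J_a\) in place of \(J_a^-\). They stop the policy from spending order \(\log T\) extra pulls to rule out an exact tie with the best arm.

## 3 Main results

### 3.1 Regret upper bounds

Put
\[
\kappa(x)=\frac{x}{\sigma+x}\quad(x>0),\qquad\psi(z)=z-\log\cosh z .
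\]
Let \(V(g)\) denote the pointwise total variation of \(g:\mathbb R\to\mathbb R\). For \(\rho>0\), define
\[
S_\rho(P,u)=\sup_{g\text{ odd},\ V(g)<\infty}\bigl\{\mathbb E_P\,\psi(g(X-u))-\rho V(g)\bigr\}.\tag{5}
\]
Without the penalty this supremum equals \(S(P,u)\), by Lemma 8. All four theorems of this subsection concern Algorithm 1.

**Theorem 1.** Let \(a\) be suboptimal and \(0<\varepsilon<\Delta_a\). Suppose
\[
0<\rho\le\kappa(\Delta_a-\varepsilon)/16,\qquad0<\gamma\le\inf_{u>\theta_*-\varepsilon}S_\rho(P_a,u).
\]
Then for all \(T\ge K\), with \(\Lambda=1+\log_+(T\gamma/K)\),
\[
\mathbb EN_a(T)\le\frac{\Lambda+23\Lambda^{3/4}}{\gamma}+\frac{C\sqrt\Lambda}{\rho^2}+\frac{CK}{\kappa(\varepsilon)^2}.
\]

The next result gives (2).

**Theorem 2.** On every symmetric instance, every suboptimal arm satisfies \(J_a^->0\) and
\[
\limsup_{T\to\infty}\frac{\mathbb EN_a(T)}{\log T}\le\frac1{J_a^-}.
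\]
If \(P_a\) has no singular continuous component, or if \(J_a=J_a^-\), then \(\mathbb EN_a(T)/\log T\to1/J_a\).

**Theorem 3.** The bound (3) holds on every symmetric instance for all \(T\ge K\).

**Theorem 4.** Fix \(K\) and the noise laws, and let the centers depend on \(T\). Suppose the noise of arm \(a\) has an absolutely continuous density \(f\) with \(I_a=\int f'^2/f<\infty\). If \(\Delta_a\to0\) and \(T\Delta_a^2\to\infty\), then
\[
\mathbb EN_a(T)\le(2+o(1))\frac{\log(T\Delta_a^2)}{I_a\Delta_a^2}.
\]

### 3.2 Regret lower bounds

The first statement is a standard change of measure. It shows that the constants in Theorems 2 and 4 are optimal.

**Proposition 1.**

(i) Every uniformly efficient policy satisfies (1).

(ii) In the setting of Theorem 4, suppose also that \(\mathrm{KL}(f\|f(\cdot-x))\sim I_ax^2/2\) as \(x\to0\). Consider a policy which may know the noise laws. Assume that its expected number of suboptimal pulls is \(O(\delta^{-2}\log(e+T\delta^2))\), uniformly over centers with a unique best arm and smallest positive gap \(\delta\le1\). Then
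\[
\mathbb EN_a(T)\ge(2-o(1))\frac{\log(T\Delta_a^2)}{I_a\Delta_a^2}.
\]

Algorithm 1 satisfies the assumption on the policy in (ii), by Theorem 1 and Lemma 3(i) below. The next theorem shows that the condition in Theorem 2 cannot be dropped for any policy.

**Theorem 5.** Let \(K=2\). For every uniformly efficient policy there is a symmetric instance with bounded rewards, and with arm 2 suboptimal, on which
\[
\limsup_{T\to\infty}\frac{\mathbb EN_2(T)}{\log T}\ge\frac1{J_2^-}\ge\frac54\cdot\frac1{J_2}.
\]

The first term of (3) is already necessary for Gaussian arms [24, Chapter 15]. The second is necessary in the following sense.

**Theorem 6.** Let \(T\ge16K\) and \(\Delta>0\). Every policy satisfies at least one of the following.

- There is an instance with \(\sigma=0\) and \(\Delta_{\max}=\Delta\) on which \(R_T\ge\frac1{32}K\Delta\log_2(T/K)\).
- There is an instance with \(\sigma=2\Delta\) and \(\Delta_{\max}\le2\Delta\) on which \(R_T\ge\frac14\Delta K^{1/4}T^{3/4}\).

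Consequently, the logarithm in (3) cannot be replaced by a function of smaller order as \(T/K\to\infty\), whatever constant multiplies the first term.

## 4 Proof sketch

This section states the main lemmas and explains their roles. Complete proofs are in Appendices A and B. In the lemmas, \(P\) is symmetric about \(\theta\) and satisfies \(P(|X-\theta|\le\sigma)\ge1/2\).

### 4.1 Upper bounds

At the true center, the nonzero signs are independent fair coins given the magnitudes. This yields a distribution-free error bound.

**Lemma 1.** For an i.i.d. sample of any size from \(P\), the level-\(\ell\) test rejects \(\theta\) with probability at most \(e^{-\ell-\sqrt\ell}\).

The power of the test comes from a deterministic inequality. Let \(D_m\) be the supremum distance between the empirical distribution function of \(X_1,\dots,X_m\) and the distribution function of \(P\).

**Lemma 2.** If \(u\) is accepted, then every odd \(g\) of bounded variation satisfies
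\[
\sum_{i=1}^m\psi(g(X_i-u))\le L+\lambda V(g).
\]
Consequently, \(S_\rho(P,u)\le L/m\) whenever \(\rho\ge\lambda/m+2D_m\).

Thus one event about \(D_m\) controls all candidates and all score functions. The next lemma evaluates \(S_\rho\) in the regimes of Theorems 3, 2 and 4 respectively.

**Lemma 3.**

(i) If \(x>0\), \(u\ge\theta+x\) and \(\rho\le\kappa(x)/16\), then \(S_\rho(P,u)\ge\kappa(x)^2/128\).

(ii) Let \(\Gamma=\lim_{\rho\downarrow0}\inf_{u>v}S_\rho(P,u)\). Then \(\Gamma\ge\inf_{u\ge v}S(P,u)\). If \(P\) has no singular continuous component, then \(\Gamma\ge\inf_{u>v}S(P,u)\).

(iii) If \(P\) has finite Fisher information \(I\), and \(x\downarrow0\) with \(\rho=o(x)\), then \(\inf_{u>\theta+x}S_\rho(P,u)\ge(1-o(1))Ix^2/2\).

For the reward sequence of arm \(a\), put \(\tau_a(x)=\sup\{m:D_m\ge x\}\), with \(\sup\emptyset=0\). Lemma 2 limits the sample sizes at which an index can be large.

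**Lemma 4.** Let \(v>\theta_a\), \(0<\rho\le\kappa(v-\theta_a)/16\) and \(0<\gamma\le\inf_{u>v}S_\rho(P_a,u)\). If \(U_a(n,\ell)>v\), then
\[
n\le\frac{\ell+23\ell^{3/4}}\gamma+\frac{576e\sqrt\ell}{\rho^2}+e\,\tau_a(\rho/4).
\]

Fix an optimal arm \(*\), and let \(O_t(\varepsilon)\) be the event that \(U_*\le\theta_*-\varepsilon\) in round \(t\).

**Lemma 5.** For every \(\varepsilon>0\), \(\sum_{t>K}\mathbb P(O_t(\varepsilon))\lesssim K/\kappa(\varepsilon)^2\).

Lemma 1 controls \(O_t(\varepsilon)\) when the optimal arm has few samples, and \(\hat\theta_m\) controls it when the arm has many. Lemmas 4 and 5 lead to Theorem 1. For Theorem 2 we show in addition that, apart from \(O(\sqrt{\log T})\) pulls in expectation, a suboptimal arm is pulled only when its index strictly exceeds \(\theta_*\).

### 4.2 Lower bounds

For Theorem 6, a noiseless arm is replaced by a symmetric two-point arm with a higher center. The two produce the same first \(m\) rewards with probability \(2^{-m}\).

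For Theorem 5, we construct a singular law digit by digit. At a sequence of horizons, the policy treats it almost as it treats a law with a density, for which (1) forces the larger number of pulls. Random choices of the allowed digits keep the law from overlapping much with its small translates, which makes \(J_2\) exceed \(J_2^-\). The randomization is in the spirit of the slow-convergence constructions of Devroye [10].

## 5 Discussion

The results leave three matters open. First, for a singular continuous arm at an exceptional gap, we only place the constant of Algorithm 1 between \(1/J_a\) and \(1/J_a^-\). Theorem 5 shows that every uniformly efficient policy reaches the upper value on some such instance, but we do not describe which sets of these instances can be handled optimally together. Second, we have not optimized the constants in (4) or the lower-order terms, and we make no claim about practical performance. Third, the proofs use exact symmetry, and the cost of approximate symmetry is not addressed.

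## A Proof details for upper bounds

### A.1 Auxiliary lemmas

**Lemma 6.** For \(x,y>0\), \(\mathbb P(\tau_a(x)\ge y)\le3e^{-yx^2}\). Hence \(\mathbb E\tau_a(x)\le3/x^2\).

*Proof.* The Dvoretzky–Kiefer–Wolfowitz inequality [25] states that \(\mathbb P(D_n>z)\le2e^{-2nz^2}\) for every law. Integrating gives \(\mathbb Ee^{nD_n^2}\le3\). The sequence \((D_m)\) is a reverse submartingale [11, Lemma 2.4.5], and so is \((e^{nD_m^2})_{m\ge n}\). Apply Doob's maximal inequality with \(n=\lceil y\rceil\). ∎

The next bound is a form of the known concentration of the median of pairwise means [26].

**Lemma 7.** If \(D_m<\kappa(x)/16\), then \(|\hat\theta_m-\theta|\le x\).

*Proof.* Take \(\theta=0\) and let \(X,X'\) be independent with law \(P\). Partition \([-\sigma,\sigma]\) into at most \(1/\kappa(x)\) intervals of length at most \(2x\). By Cauchy–Schwarz, \(X\) and \(X'\) fall in the same interval with probability at least \(\kappa(x)/4\).

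The variable \(W=(X+X')/2\) is symmetric and has the law of \((X-X')/2\). Therefore
\[
\mathbb P(W\le x)\ge\tfrac12+\tfrac{\kappa(x)}8,\qquad\mathbb P(W<-x)\le\tfrac12-\tfrac{\kappa(x)}8.
\]
Replacing the laws of \(X\) and \(X'\) by the empirical law, one at a time, changes each probability by at most \(2D_m<\kappa(x)/8\). Every empirical median thus lies in \([-x,x]\). ∎

For a finite measure \(\mu\), define \(\mu^u\) as before and write \(d\mu/d\mu^u=1+\eta\). The function \(\eta\) takes values in \([-1,1]\) and is odd about \(u\). Put
\[
\chi(\eta)=\sup_z\{\eta z-\log\cosh z\}=\tfrac12\bigl[(1+\eta)\log(1+\eta)+(1-\eta)\log(1-\eta)\bigr]\in[0,\log2],
\]
and define
\[
S(\mu,u)=\int\chi(\eta)\,d\mu^u.\tag{6}
\]
By symmetry, this agrees with the earlier definition for probability measures.

**Lemma 8.** We have \(S(\mu,u)=\sup_g\int\psi(g(x-u))\,\mu(dx)\), where the supremum may be taken over bounded measurable odd functions or over odd functions in \(C_c^\infty\). If \(\mu\) has a density, then \(S(\mu,\cdot)\) is continuous.

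*Proof.* Take \(u=0\). For odd \(g\), the integral equals \(\int(\eta g-\log\cosh g)\,d\mu^0\), which is at most \(S(\mu,0)\). Truncations of \(\operatorname{artanh}\eta\) approach this value by monotone convergence. The functional is 2-Lipschitz in \(L^1(\mu^0)\). We may therefore approximate by functions in \(C_c^\infty\) and take odd parts.

If \(\mu\) has density \(f\), then \(S(\mu,u)=\int\Phi(f(x),f(2u-x))\,dx\), where \(\Phi\) is continuous and \(0\le\Phi(y,z)\le y+z\). The map \(u\mapsto f(2u-\cdot)\) is continuous in \(L^1\), so the generalized dominated convergence theorem applies. ∎

### A.2 Analysis of the test

*Proof of Lemma 1.* Condition on all \(|X_i-\theta|\). The order and the blocks are then fixed, and the nonzero signs are independent and uniform.

Let \(G_j\) be the contribution of block \(j\) to \(G\). The Chernoff bound for binomial variables [4] gives \(\mathbb P(G_j\ge x)\le2e^{-x}\). Hence \(\mathbb Ee^{\beta G_j}\le2/(1-\beta)\) for \(0\le\beta<1\). Taking \(\beta=1-k/L\) yields
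\[
\mathbb P(G>L)\le e^{-L}(2eL/k)^k.
\]
The last factor increases in \(k\) for \(k\le2L\). Since \(k\le\sqrt\ell\) and \(L\le8\ell\), its logarithm is at most \(\sqrt\ell\log(16e\sqrt\ell)\le5\ell^{3/4}\). Thus
\[
\mathbb P(G>L)\le e^{-\ell-2\ell^{3/4}}\le\tfrac12e^{-\ell-\sqrt\ell}.
\]

If \(k>m\), then \(B\le1\le\lambda\). Otherwise \(w\le2m/k\le4m/\sqrt\ell\). The event \(B>\lambda\) requires an initial partial sum in some block to exceed \(\lambda/2\) in absolute value. The maximal form of Hoeffding's inequality gives
\[
\mathbb P(B>\lambda)\le2ke^{-\lambda^2/(8w)}\le2\sqrt\ell\,e^{-9\ell/2}\le\tfrac12e^{-\ell-\sqrt\ell}.\qquad∎
\]

If \(m\le\ell\), then \(G\le m\log2\le L\) and \(B\le w\le4\sqrt m\le\lambda\) for every candidate. We will use the consequence
\[
n\le\ell\quad\Longrightarrow\quad U_a(n,\ell)=\infty.\tag{7}
\]

*Proof of Lemma 2.* Number the observations in the sorted order. Let \(s_i\) be the signs and \(g_i=g(|X_i-u|)\). Then \(\psi(g(X_i-u))=s_ig_i-s_i^2\log\cosh g_i\).

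Within block \(j\), let \(p\) minimize \(|g_i|\). The sum over this block is at most
\[
\sum_i\bigl(s_ig_p-s_i^2\log\cosh g_p\bigr)+\sum_is_i(g_i-g_p).
\]
The first sum is at most \(G_j\), by the formula for \(\chi\). In the second, expand \(g_i-g_p\) into successive increments. Each increment is multiplied, up to sign, by the sum of the signs over an initial or final segment of the block. The second sum is therefore at most \(B\) times the variation of \((g_i)\) in the block. Summing over blocks gives the bound \(G+BV(g)\le L+\lambda V(g)\).

For the second claim, let \(P_m\) be the empirical law. Every \(h\) of bounded variation satisfies \(|\int h\,d(P_m-P)|\le V(h)D_m\). To see this, use the Jordan decomposition and write each monotone part as a constant plus a mixture of indicators of open or closed half-lines. Since \(\psi\) is 2-Lipschitz, \(V(\psi\circ g)\le2V(g)\). It follows that
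\[
\mathbb E_P\,\psi(g(X-u))\le L/m+(\lambda/m+2D_m)V(g).\qquad∎
\]

### A.3 Proof of Lemma 3

**Part (i).** Take \(\theta=0\) and write \(\kappa=\kappa(x)\). The interval \([0,\sigma]\) has mass at least \(1/4\). It is covered by at most \(1+\sigma/u\le1/\kappa\) intervals \((c-u,c+u]\) with \(c\in\{0,2u,4u,\dots\}\). Choose \(c\) so that the corresponding interval has mass at least \(\kappa/4\).

Let \(g(y)=-\alpha\operatorname{sign}(y)\mathbf 1\{|y|>c\}\) with \(\alpha=\kappa/8\). Then \(V(g)=2\alpha\), and symmetry gives
\[
\mathbb Eg(X-u)=\alpha\bigl[P(X<u-c)-P(X>u+c)\bigr]=\alpha P(c-u<X\le c+u).
\]
Using \(\log\cosh z\le z^2/2\), we obtain \(S_\rho(P,u)\ge\alpha\kappa/4-\alpha^2/2-2\alpha\rho\ge\kappa^2/128\).

**Part (ii).** Choose \(\rho_i\downarrow0\) and \(u_i>v\) with \(S_{\rho_i}(P,u_i)\to\Gamma\). Passing to a subsequence, assume \(u_i\to u\in[v,\infty]\).

If \(u=\infty\), the choice \(g=-M\operatorname{sign}\) gives \(\Gamma\ge\psi(M)\). Letting \(M\to\infty\) gives \(\Gamma\ge\log2\), which proves both claims. If \(u\) is finite, every odd \(g\in C_c^\infty\) gives \(\Gamma\ge\mathbb E\psi(g(X-u))\), so \(\Gamma\ge S(P,u)\) by Lemma 8. This proves the first claim, and also the second unless \(u=v\).

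Suppose then that \(u=v\) and \(P=P_d+P_c\), where \(P_d\) is atomic with mass \(p\) and \(P_c\) has a density. Reflection preserves both types of measure, and they are mutually singular. Hence (6) gives
\[
S(P,u_i)=S(P_d,u_i)+S(P_c,u_i)\le p\log2+S(P_c,u_i).
\]
By the continuity in Lemma 8, it suffices to show that \(\Gamma\ge p\log2+S(P_c,v)\).

Fix an odd \(g\in C_c^\infty\), a number \(M\ge\|g\|_\infty\), and a finite set \(F\) of atoms. Since \(u_i\to v\) and \(u_i\ne v\), for large \(i\) the point \(u_i\) is not the midpoint of two equal or distinct points of \(F\). We may therefore define an odd function \(g_i\) by setting \(g_i(\pm(x-u_i))=\pm M\) for \(x\in F\), and \(g_i=g\) elsewhere. Its variation is at most \(V(g)+8M|F|\). Since \(\psi\ge-2M\) on \([-M,M]\), using \(g_i\) in (5) and letting \(i\to\infty\) yields
\[
\Gamma\ge\int\psi(g(x-v))\,P_c(dx)+P_d(F)\psi(M)-2M\bigl(p-P_d(F)\bigr).
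\]
Let \(F\) exhaust the atoms, then let \(M\to\infty\), and finally optimize over \(g\).

**Part (iii).** Take \(\theta=0\) and fix \(\beta\in(0,1)\). We use the variational form of the Fisher information [13]. For odd \(\varphi\in C_c^\infty\), integration by parts gives
\[
-2\mathbb E\varphi'-\mathbb E\varphi^2=I-\mathbb E(\varphi-f'/f)^2.
\]
Since \(f'/f\) is odd, we can choose \(\varphi\) to make this at least \((1-\beta)I\).

Fix \(M\ge1\) with \(M^2\ge256\sigma^2I\). For \(u\ge Mx\) and small \(x\), part (i) gives \(S_\rho(P,u)\ge\kappa(Mx)^2/128\ge Ix^2/2\). For \(x<u<Mx\), take \(g=u\varphi\). Taylor expansion and \(\mathbb E\varphi=0\) give, uniformly in this range,
\[
S_\rho(P,u)\ge\tfrac12u^2\bigl(-2\mathbb E\varphi'-\mathbb E\varphi^2\bigr)-O(u^3)-\rho uV(\varphi)\ge(1-\beta-o(1))\tfrac12Ix^2 .
\]
As \(\beta\) was arbitrary, the claim follows. ∎

### A.4 Analysis of the indices

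*Proof of Lemma 4.* Suppose \(n\) exceeds the stated bound, and let \(m=m(n,\ell)\). Since \(e^{1/\ell}\le1+2/\ell\) and \(L\le8\ell\),
\[
\frac Lm\le\frac{L+16}n\le\frac{\ell+23\ell^{3/4}}n<\gamma.
\]
Since \(m\ge n/e\), we also have \(\lambda/m\le\rho/2\) and \(D_m<\rho/4\). By Lemma 2, no \(u>v\) is accepted. By Lemma 7, \(\hat\theta_m\le v\). Hence \(U_a(n,\ell)\le v\). ∎

Combining Lemma 4 with Lemma 3(i) gives a simpler bound. For every \(x>0\),
\[
U_a(n,\ell)>\theta_a+x\quad\Longrightarrow\quad n\le H_{a,x}(\ell):=\frac{C\ell}{\kappa(x)^2}+e\,\tau_a\bigl(\kappa(x)/64\bigr),\tag{8}
\]
where \(C\ge1\). By Lemma 6, \(\mathbb EH_{a,x}(\ell)\lesssim\ell/\kappa(x)^2\) for \(\ell\ge1\).

*Proof of Lemma 5.* Write \(\kappa=\kappa(\varepsilon)\), \(n_0=32^2e/\kappa^2\) and \(x=t/(Kn_0)\). There are at most \(e^4Kn_0\) rounds with \(x<e^4\), so assume \(x\ge e^4\). On \(O_t(\varepsilon)\), the test rejects \(\theta_*\) and \(\hat\theta_m\le\theta_*-\varepsilon\).

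First suppose \(n_*\ge2n_0\log x\). Lemma 7 gives \(D_m\ge\kappa(\varepsilon/2)/16\ge\kappa/32\). Hence \(\tau_*(\kappa/32)\ge2n_0(\log x)/e\), which has probability at most \(3x^{-2}\) by Lemma 6.

Otherwise the level exceeds \(\ell_0=\log(x/(2\log x))\), and \(\ell_0\ge\frac13\log x>1\). For a given level \(\ell\ge2\), the possible values of \(\log n_*\) lie in an interval of length one. They give at most \(\ell+1\) values of \(m\). By Lemma 1, this case has probability at most
\[
\sum_{\ell>\ell_0}(\ell+1)e^{-\ell-\sqrt\ell}\lesssim e^{-\ell_0}\ell_0^{-3}\lesssim\frac1{x\log^2x}.
\]
Both bounds sum over \(t\) to \(O(Kn_0)\). ∎

### A.5 Proofs of Theorems 1–4

For an integer \(q\ge1\), let \(E_q\) be the event that, for some \(n\le e^{q^2}\), the level-\(q\) test on the first \(m(n,q)\) rewards of arm \(*\) rejects \(\theta_*\). There are at most \(q^3+1\) distinct tests, so \(\mathbb P(E_q)\le(q^3+1)e^{-q}\). The index \(U_*^{\rm cap}\) either equals \(U_*\) or is computed at level \(q_t\). Since \(t\le e^{q_t^2}\),
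\[
\min\{U_*,U_*^{\rm cap}\}>\theta_*-\varepsilon\quad\text{outside }O_t(\varepsilon)\cup E_{q_t}.\tag{9}
\]
We repeatedly use the fact that distinct pulls of \(a\) occur at distinct values of \(n_a\).

*Proof of Theorem 1.* Put \(v=\theta_*-\varepsilon\) and \(x=\Delta_a-\varepsilon\). Consider a round \(K<t\le T\) in which \(a\) is pulled and \(O_t(\varepsilon)\) fails.

**Case 1: \(E_{q_t}\) holds.** By the selection rule, \(U_a^{\rm safe}\ge U_*\) or \(U_a\ge U_*\). So an index of \(a\) with level at most \(h_t\le q_t^2\) exceeds \(v\). By (8), the total number of such pulls is at most \(\sum_q\mathbf 1_{E_q}H_{a,x}(q^2)\). The two factors depend on the reward sequences of different arms and are independent. The expected number of these pulls is thus at most
\[
C\sum_q(q^3+1)e^{-q}q^2/\kappa(x)^2\lesssim1/\kappa(x)^2.\tag{10}
\]

**Case 2: \(E_{q_t}\) fails.** The pulled arm maximizes either the capped index or the main index. By (9), an index of \(a\) with level at most \(\ell_a\) exceeds \(v\). Either \(n_a<1/\gamma\) or \(\ell_a\le\Lambda\). In both situations, Lemma 4 and \(\Lambda\ge1\) give
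\[
n_a\le\frac{\Lambda+23\Lambda^{3/4}}\gamma+\frac{576e\sqrt\Lambda}{\rho^2}+e\,\tau_a(\rho/4).
\]

Combining the cases with Lemma 6 and \(\rho\le\kappa(x)\), we obtain
\[
\mathbb E\,\#\{K<t\le T:A_t=a,\ O_t(\varepsilon)\text{ fails}\}\le\frac{\Lambda+23\Lambda^{3/4}}\gamma+\frac{C\sqrt\Lambda}{\rho^2}.\tag{11}
\]
Add the initial pull and apply Lemma 5. ∎

*Proof of Theorem 2.* Lemmas 3(i) and 8 give \(J_a^-\ge\kappa(\Delta_a)^2/128>0\). Let \(\varepsilon\) be half the smallest positive gap, and let \(H\) be the maximum of \(H_{c,\varepsilon}\) over suboptimal arms \(c\). This function is affine, with a deterministic slope of at least one and a nonnegative integrable intercept. By (8), a suboptimal arm whose level-\(\ell\) index exceeds \(\theta_*-\varepsilon\) has at most \(H(\ell)\) samples.

Discard the pulls of \(a\) in rounds where \(O_t(\varepsilon)\) or \(E_{q_t}\) holds. Their expected number is finite by Lemma 5 and (10). Also discard the rounds in which some optimal arm has a safe index below \(\theta_*\). Such a round has probability at most \(K(h_t^2+1)e^{-h_t-\sqrt{h_t}}\), which is summable in \(t\).

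Consider a remaining pull of \(a\) in a round \(K<t\le T\), and let \(b\) be as in Algorithm 1.

**Case 1: \(b\) is suboptimal.** By (9), \(U_b^{\rm cap}>\theta_*-\varepsilon\), so \(n_b\le H(q_T)\). If \(a=b\), this bounds \(n_a\). If \(a\ne b\), the selection rule implies \(U_b^{\rm safe}<\infty\), and (7) gives \(h_t<n_b\le H(q_T)\). Moreover \(U_a\ge U_*>\theta_*-\varepsilon\) and \(\ell_a\le h_t\). In either situation \(n_a\le H(H(q_T))\), so this case contributes \(O(\sqrt{\log T})\) pulls in expectation.

**Case 2: \(b\) is optimal.** Since \(b\) was not pulled, \(U_a>U_b^{\rm safe}\ge\theta_*\). Fix \(\rho\le\kappa(\Delta_a)/16\). Apply Lemma 4 with \(v=\theta_*\) and \(\gamma_\rho=\inf_{u>\theta_*}S_\rho(P_a,u)>0\). Since \(\ell_a\le h_T\), this case contributes at most \((1+o(1))\log T/\gamma_\rho\) pulls in expectation.

Hence \(\limsup\mathbb EN_a(T)/\log T\le1/\gamma_\rho\). Letting \(\rho\downarrow0\) and applying Lemma 3(ii) gives both upper bounds. In particular, the policy is uniformly efficient, and Proposition 1(i) supplies the matching lower limit. ∎

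*Proof of Theorem 3.* Put \(\delta_0=\sigma\sqrt{K/T}\). The initial pulls and the arms with \(\Delta_a\le\delta_0\) contribute at most \(K\Delta_{\max}+\sigma\sqrt{KT}\).

For any other arm, apply (11) with \(\varepsilon=\Delta_a/2\), \(\rho=\kappa/16\) and \(\gamma=\kappa^2/128\), where \(\kappa=\kappa(\Delta_a/2)\). Its pulls outside \(O_t(\Delta_a/2)\) contribute at most
\[
C\Delta_a\kappa^{-2}\bigl(1+\log_+(T\kappa^2/K)\bigr).
\]
If \(\Delta_a\ge\sigma\), then \(\kappa\ge1/3\), and this is \(O(\Delta_a\log(eT/K))\). If \(\delta_0<\Delta_a<\sigma\), then \(\Delta_a/(3\sigma)\le\kappa\le\Delta_a/\sigma\), and it is at most
\[
\frac{C\sigma^2}{\Delta_a}\Bigl(1+\log\frac{\Delta_a}{\delta_0}\Bigr)\lesssim\frac{\sigma^2}{\delta_0}=\sigma\sqrt{T/K}.
\]
The sum over arms is bounded as in (3).

It remains to count the pulls made when \(O_t(\Delta_{A_t}/2)\) holds. In such a round, \(O_t(x/2)\) holds for all \(x\le\Delta_{A_t}\). The round therefore costs at most \(\int_0^{\Delta_{\max}}\mathbf 1_{O_t(x/2)}\,dx\). By Lemma 5, the total expected cost is at most
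\[
\int_0^{\Delta_{\max}}\min\bigl\{T,\ CK(1+\sigma^2/x^2)\bigr\}\,dx\lesssim\sigma\sqrt{KT}+K\Delta_{\max}.\qquad∎
\]

*Proof of Theorem 4.* Write \(\Delta=\Delta_a\) and \(y=\log(T\Delta^2)\to\infty\). Fix \(\beta\in(0,1)\) and take
\[
\varepsilon=\rho=\Delta y^{-1/8},\qquad\gamma=(1-\beta)I_a\Delta^2/2.
\]
By Lemma 3(iii), the conditions of Theorem 1 hold for large \(T\). We have \(\Lambda=(1+o(1))y\), and the last two terms of that theorem are \(O(y^{3/4}/\Delta^2)\). Let \(\beta\downarrow0\). ∎

## B Proof details for lower bounds

### B.1 Proof of Proposition 1

We use the following inequality from [15]. Suppose two instances differ only in that \(P_a\) is replaced by \(P_a'\). Then every \([0,1]\)-valued function \(Z\) of the history up to round \(T\) satisfies
\[
\mathbb EN_a(T)\,\mathrm{KL}(P_a\|P_a')\ge\mathrm{kl}(\mathbb EZ,\mathbb E'Z)\ge\mathbb EZ\,\log\frac1{\mathbb E'Z}-\log2,\tag{12}
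\]
where \(\mathrm{kl}\) is the Bernoulli divergence. Take \(Z=1-N_a(T)/T\).

For (i), let \(P_a'=P_a^u\) with \(u>\theta_*\). Uniform efficiency gives \(\mathbb EZ\to1\) and \(\mathbb E'Z\le T^{-1+o(1)}\). Hence \(\liminf\mathbb EN_a(T)/\log T\ge1/S(P_a,u)\), and we optimize over \(u\).

For (ii), the claimed bound is \(o(T)\), so it suffices to consider subsequences on which \(\mathbb EZ\to1\). Fix \(\beta>0\) and translate arm \(a\) by \((1+\beta)\Delta_a\). It becomes the unique best arm, and the smallest gap is \(\beta\Delta_a\). The assumption on the policy gives \(\log(1/\mathbb E'Z)\ge(1-o(1))\log(T\Delta_a^2)\). The divergence in (12) is \((1+o(1))(1+\beta)^2I_a\Delta_a^2/2\). Let \(\beta\downarrow0\). ∎

### B.2 Proof of Theorem 5

**The family of instances.** Arm 1 always pays \(1\). Arm 2 has the law \(P\) of \(\xi+\xi'Y/2\), where \(\xi,\xi'\) are uniform signs, \(Y\in[0,1]\), and the three variables are independent. Its center is zero.

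Reflection about \(1\) preserves the part of \(P\) near \(1\). Reflection about any \(u\ge1\) sends the part near \(-1\) outside the support. By (6),
\[
S(P,u)\ge\log2\cdot P\{x:2u-x\notin\operatorname{supp}P\}.\tag{13}
\]
It follows that \(J_2^-=S(P,1)=\frac12\log2\). If \(Y\) has a density, Lemma 8 gives \(J_2=\frac12\log2\) as well.

**Construction of \(Y\).** We will choose integers \(M_j\) and set \(Q_j=2^{j+2}M_j^4\). For each \(j\ge1\), independently draw a list of \(M_j\) independent uniform elements of \(\{0,\dots,Q_j-1\}\). Given the lists, let
\[
Y=\sum_{j\ge1}\frac{d_j}{Q_1\cdots Q_j},
\]
where the digits \(d_j\) are independent and \(d_j\) is the entry at a uniformly chosen position of list \(j\).

Define the *stage-\(i\) law* by keeping the first \(i\) digits and replacing the remainder by a uniform variable on \([0,(Q_1\cdots Q_i)^{-1}]\). This is the same as making all later digits uniform. The stage-\(i\) law has a density, and it has only finitely many possible realizations.

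Start with \(T_0=1\) and set \(M_j=24\cdot2^jT_{j-1}^4\) recursively. Once \(M_1,\dots,M_i\) are fixed, Proposition 1(i) provides \(T_i>T_{i-1}\) such that
\[
\mathbb EN_2(T_i)\ge(2-1/i)\log_2T_i\tag{14}
\]
for every realization of the stage-\(i\) law.

**Comparison with the stage laws.** Condition on the first \(i\) lists. Let \(\phi_i\) be the left side of (14). Let \(\Phi_i\) be the value of \(\mathbb EN_2(T_i)\) under the full law \(P\), regarded as a function of the later lists.

Draw \(2T_i\) rewards from \(P\). If the selected positions in list \(j\) are distinct for every \(j>i\), then all later digits are independent and uniform after averaging over those lists. The averaged law of these rewards is therefore within total variation distance
\[
\sum_{j>i}\frac{2T_i^2}{M_j}\le\frac{2^{-i}}{12T_i^2}
\]
of that of an i.i.d. sample from the stage-\(i\) law.

Use these rewards for two runs of the policy, with independent internal randomization. Let \(N\) and \(N'\) be the two counts of arm 2 at time \(T_i\). Given all lists, the product \((N-\phi_i)(N'-\phi_i)\) has mean \((\Phi_i-\phi_i)^2\). Under the stage-\(i\) law it has mean zero, and its absolute value never exceeds \(T_i^2\). Hence
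\[
\mathbb E(\Phi_i-\phi_i)^2\le2^{-i}/6.
\]
With probability at least \(5/6\), we thus have \(|\Phi_i-\phi_i|\le1\) for all \(i\).

**Distinct differences.** Call list \(j\) *good* if the differences between entries at ordered pairs of distinct positions are all different modulo \(Q_j\). Each possible coincidence is a nontrivial linear equation with coefficients of absolute value at most two, so it has probability at most \(2/Q_j\). List \(j\) therefore fails to be good with probability at most \(M_j^4/Q_j=2^{-j-2}\).

We may consequently fix lists which are all good and satisfy \(|\Phi_i-\phi_i|\le1\) for all \(i\). By (14), the resulting instance has
\[
\limsup_{T\to\infty}\frac{\mathbb EN_2(T)}{\log T}\ge\frac2{\log2}=\frac1{J_2^-}.
\]

**The value of \(J_2\).** Let \(\mathcal C\) be the compact set of numbers whose digits belong to the lists, which is the support of \(Y\). We claim that \(\mathbb P(Y+s\in\mathcal C)\le1/2\) for every \(s>0\).

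Choose \(i\) with \(r=sQ_1\cdots Q_i>1\), and let \(W\) be the integer with mixed-radix digits \(d_1,\dots,d_i\). If \(Y+s\in\mathcal C\), then for some integer \(z\in[r-1,r+1]\), the number \(W+z\) is less than \(Q_1\cdots Q_i\) and has all its digits in the lists. There are at most three integers in that interval, and all are positive.

Fix one such \(z<Q_1\cdots Q_i\), and let \(z_j\) be its least significant nonzero digit. The \(j\)th digit of \(W+z\) is \(d_j+z_j\) modulo \(Q_j\). Since list \(j\) is good, this belongs to the list for at most one choice of \(d_j\). The probability is at most \(1/M_j\le1/6\), and the claim follows.

Finally, let \(u>1\). The reflection of \(1-Y/2\) about \(u\) is \(1+(Y+s)/2\) with \(s=4(u-1)\). It lies in the support of \(P\) only if \(Y+s\in\mathcal C\). The probability in (13) is therefore at least \(\frac12+\frac14\cdot\frac12=\frac58\). Hence \(J_2\ge\frac58\log2=\frac54J_2^-\). ∎

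### B.3 Proof of Theorem 6

Let \(m=\lfloor\frac14\log_2(T/K)\rfloor\), so that \(1\le m\le T/2\) and \(m\ge\frac18\log_2(T/K)\). In the first instance, arm 1 always pays \(0\) and every other arm always pays \(-\Delta\). If the regret is at least \((K-1)\Delta m/2\), the first alternative holds.

Otherwise some arm \(a\ne1\) has \(\mathbb EN_a(T)<m/2\), and so \(\mathbb P(N_a(T)\le m)\ge1/2\). Replace its law by the uniform law on \(\{-\Delta,3\Delta\}\). This arm now has center \(\Delta\), every other arm has gap \(\Delta\) or \(2\Delta\), and \(\sigma=2\Delta\).

Run the policy on both instances with the same internal randomization. With probability \(2^{-m}\), independently of the first run, the first \(m\) rewards of the new arm all equal \(-\Delta\). If this happens and \(N_a(T)\le m\) in the first run, then the two runs coincide. The regret on the second instance is therefore at least
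\[
\tfrac12\,2^{-m}\,\Delta(T-m)\ge\tfrac14\Delta K^{1/4}T^{3/4}.\qquad∎
\]
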